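# A Square-Root Law for Stationary Policies in Two-Objective MDPs with Relaxed Lexicographic Preferences

Claude

*Autonomous unpublished manuscript*

### Abstract

We study discounted planning problems in which a primary cost must stay within a slack $\delta$ of optimal at every state, while a secondary cost with per-step values in $[0,1]$ is minimized. Lexicographic Value Iteration (LVI) meets this requirement by dividing the slack by the effective horizon $H=1/(1-\gamma)$. It is then only sure to match deterministic policies whose slack is $\delta/H$. We determine the best replacement for the factor $H$ that is independent of the number of states. An extension of value iteration computes one stationary randomized policy that respects $\delta$ exactly. From every state, its secondary cost is at most $\varepsilon$ above that of any policy keeping slack $\delta/\alpha$ after every history, where $\alpha=O(\sqrt{H\ln(H/\varepsilon)})$. We also prove an unconditional lower bound for all stationary policies. When $\ln H\ll\ln(1/\varepsilon)\ll H$, the bounds meet at

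$$\alpha=\left(\tfrac12+o(1)\right)\sqrt{H\ln(1/\varepsilon)}.$$

For $\varepsilon<1-\gamma$, deterministic stationary policies cannot improve on $H$.

## Introduction

An agent with ranked objectives is often willing to lose a little on the first in order to gain a lot on the second. A driver may accept a slightly longer trip if the car can then do most of the driving. Lexicographic MDPs (LMDPs) express this preference through a slack on each higher-priority objective (Wray *et al.* 2015).

Two solution methods have been proposed. LVI discards every action whose one-step loss exceeds $(1-\gamma)\delta$ and optimizes the next objective over the rest (Wray *et al.* 2015). It is fast, and its stationary policy respects the slack at every state. CM-Map solves a sequence of constrained MDPs (Pineda *et al.* 2015). It is optimal among randomized policies, but it enforces the slack only at one initial state. Pineda *et al.* showed that LVI can forgo arbitrarily large secondary gains, and in their experiments the prescribed local slack bought almost nothing. They called for approximation algorithms that extend value iteration. Their analysis raises a basic question: how much of LVI's caution is necessary?

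Constraints that hold throughout execution have since been studied in other settings. Lee *et al.* (2021) examined the difficulty of finding deterministic policies that are both safe and optimal at all states. For a constraint imposed after every history, Zhang *et al.* (2022) and Gan and Mandal (2026) gave efficient algorithms that return history-dependent policies. Both works show that memory can be necessary, and Gan and Mandal prove that approximating the best stationary policy within certain constant errors is NP-hard. To our knowledge, the factor $1/(1-\gamma)$ had been neither improved nor shown to be necessary for stationary policies that must nearly match all competitors at all states.

In this paper we settle the question for two objectives, including the leading constant in a wide range of accuracies. Our algorithm replaces pruning with a price on the primary cost. The price at a state grows with the amount of slack that the policy will use from that state onward. A matching lower bound shows that no other way of choosing a stationary policy does asymptotically better. We also give a weaker square-root guarantee for any number of objectives, when an initial state and target ranges for the higher-priority values are supplied.

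Some ingredients have precedents. Our tables of priced values are a form of the directional evaluation of Pareto curves used by Zhang *et al.* (2022). Prices that rise with consumption are standard in online algorithms (Awerbuch *et al.* 1993). The trade-off we obtain resembles one in online prediction (Even-Dar *et al.* 2008), where Kapralov and Panigrahy (2011) used a potential with similar Gaussian growth.

## Problem Definition

A multi-objective MDP (MOMDP) is a tuple $\langle S,A,T,\mathbf C\rangle$, where:

- $S$ and $A$ are finite sets of states and actions.
- $T(s'|s,a)$ is the transition probability.
- $\mathbf C=[C_1,\dots,C_k]$ lists cost functions on $S\times A$ in decreasing priority.

The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. Unless stated otherwise, $k=2$ and $C_2$ takes values in $[0,1]$.

A general policy $\sigma$ may randomize and may depend on the history. For a history $\tau$, which may begin at any state, $V_i^\sigma(\tau)$ is the expected discounted cost $C_i$ from the last state of $\tau$ onward. A *stationary* policy uses one action distribution per state. We write $V_1^*$ for the optimal value function of $C_1$.

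### Uniform slack

A policy $\sigma$ has *uniform slack* $\delta$ if $V_1^\sigma(\tau)\le V_1^*(s)+\delta$ for every state $s$ and every history $\tau$ ending in $s$. This is the guarantee that LVI provides. It is stronger than the initial-state condition of Pineda *et al.* (2015), and we impose it on both our policy and its competitors.

Fix $\varepsilon\in(0,1)$. A factor $\alpha>0$ is *achievable* if, for every MOMDP as above and every $\delta>0$, some stationary policy $\pi$ has uniform slack $\delta$ and satisfies

$$V_2^\pi(s)\le V_2^\sigma(s)+\varepsilon\quad\text{for all } s \text{ and all }\sigma\text{ with uniform slack }\delta/\alpha. \tag{1}$$

The best $\sigma$ may differ from state to state, and $\pi$ must match all of them. Let $\alpha^*(\gamma,\varepsilon)$ be the infimum of the achievable factors.

**Theorem 1.** *Let $\Lambda=\ln(H^2/\varepsilon)+10$ and $\lambda=\ln(1/(5H^3\varepsilon))$.*

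*(a) The factor $\min\{H,\ \tfrac12\sqrt{H\Lambda}+4\sqrt H+100\Lambda\}$ is achievable. The policy can be computed with a number of arithmetic operations polynomial in $|S|$, $|A|$, $H$ and $\Lambda$.*

*(b) If $\lambda>0$, every achievable factor is at least $\tfrac12\sqrt{H\lambda}-\tfrac54\lambda-\tfrac32$. This holds even for MOMDPs with two actions and deterministic transitions, and with $\sigma$ in (1) restricted to deterministic stationary policies.*

Hence, as $H\to\infty$ with $\ln H=o(\ln(1/\varepsilon))$ and $\ln(1/\varepsilon)=o(H)$,

$$\alpha^*(\gamma,\varepsilon)=\left(\tfrac12+o(1)\right)\sqrt{H\ln(1/\varepsilon)}.$$

Since $\alpha^*$ is nonincreasing in $\varepsilon$, it also follows that $\alpha^*=\Theta(\min\{H,\sqrt{H\ln(1/\varepsilon)}\})$ for large $H$ and all $\varepsilon\le H^{-4}$.

In the proofs we write $c=C_2$ and $V=V_2$. We measure the primary loss in units of the competitor's slack, by defining the *regret*

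$$r(s,a)=\frac{\alpha}{\delta}\Big(C_1(s,a)+\gamma\sum_{s'}T(s'|s,a)V_1^*(s')-V_1^*(s)\Big).$$

Then $r\ge0$, and every state has an action with $r=0$. By telescoping, the value function of $r$ is $R^\sigma=(\alpha/\delta)(V_1^\sigma-V_1^*)$. A *competitor* is a policy with $R^\sigma\le1$ after every history. Our own policy must satisfy $R^\pi\le\alpha$.

## Priced Value Iteration

The algorithm uses a *schedule* $(F,h,D,J)$, with step $h>0$, offset $D\ge0$ and integer $J\ge1$. The function $F:[0,\infty)\to(0,\infty)$ is smooth, strictly increasing and convex, and $F''$ is nondecreasing. For each *level* $j=0,\dots,J$, define

$$t_j=jh,\qquad \rho_j=D+t_j,\qquad p_j=F(t_j+1)-F(t_j).$$

A state at level $j$ is allowed future regret $\rho_j$ and is charged the price $p_j$ per unit of regret. The prices are positive and nondecreasing. We take $\alpha=\rho_J$.

Given tables $W_j:S\to\mathbb R$, actions $a_j(s)$ and levels $\ell(s)$, write

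$$Q_j(s,a)=c(s,a)+p_j\,r(s,a)+\gamma\sum_{s'}T(s'|s,a)W_j(s'),$$

$$y_j(s)=r(s,a_j(s))+\gamma\sum_{s'}T(s'|s,a_j(s))\,\rho_{\ell(s')}.$$

Both always refer to the current tables and levels.

**Algorithm 1: Priced Value Iteration (PVI)**

**input**: MOMDP, slack $\delta$, accuracy $\varepsilon$, schedule
**output**: stationary policy $\pi$

1. Set $W_j(s)\leftarrow H$ for all $j,s$.
2. Repeat $\lceil H\ln(2H/\varepsilon)\rceil$ times, simultaneously for all $j,s$:
 $W_j(s)\leftarrow\max_{i\ge j}\,[\min_aQ_i(s,a)-(p_i-p_j)]$.
3. Choose $a_j(s)\in\arg\min_aQ_j(s,a)$ and set $\ell(s)\leftarrow0$, for all $j,s$.
4. While some $s$ has $y_{\ell(s)}(s)>\rho_{\ell(s)}$, increase $\ell(s)$ by one.
5. For each $s$, let $j=\ell(s)$. If $j=0$ or $y_j(s)\ge\rho_{j-1}$, let $\pi$ play $a_j(s)$. Otherwise, let $\pi$ mix $a_{j-1}(s)$ and $a_j(s)$, with weights under which $y_{j-1}(s)$ and $y_j(s)$ average to $\rho_{j-1}$.

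Line 2 estimates what a competitor can achieve at each price. Line 4 raises the price at any state that exceeds its allowance. Line 5 ensures that a state with a raised price actually uses almost all of its allowance.

**Lemma 1.** *After line 2, the following hold for every state $s$ and level $j$.*

*(i) $0\le W_j(s)\le H$ and $\min_aQ_j(s,a)\le W_j(s)$.*

*(ii) $0\le W_j(s)-W_i(s)\le p_j-p_i$ for $i\le j$.*

*(iii) $W_j(s)\le V^\sigma(s)+p_j+\varepsilon/2$ for every competitor $\sigma$.*

*Proof.* Let $W'$ be the result of one update applied to $W$. The update is monotone and preserves nonnegativity. Since every state has an action with $r=0$, the first update gives values at most $1+\gamma H=H$. The iterates are therefore nonincreasing, and $\min_aQ_j\le W'_j\le W_j$. This proves (i).

For $j<J$ we have

$$W'_j(s)=\max\{\min_aQ_j(s,a),\ W'_{j+1}(s)-(p_{j+1}-p_j)\}.$$

This gives the upper bound in (ii). If $W_j$ is nondecreasing in $j$, then so is $Q_j$, and both terms in the maximum are at most $W'_{j+1}(s)$. The lower bound follows by induction on the updates.

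For (iii), we claim that after $n$ updates

$$W_j(s)\le V^\sigma(\tau)+p_jR^\sigma(\tau)+\gamma^nH$$

for every $j$ and every history $\tau$ ending in $s$. This is clear for $n=0$. Given the claim for $n$, averaging over the action that $\sigma$ takes at $\tau$ yields

$$\min_aQ_i(s,a)\le V^\sigma(\tau)+p_iR^\sigma(\tau)+\gamma^{n+1}H.$$

For $i\ge j$ we have $p_iR^\sigma(\tau)-(p_i-p_j)\le p_jR^\sigma(\tau)$, because $R^\sigma(\tau)\le1$. This proves the claim. At the end of line 2, $\gamma^nH\le\varepsilon/2$. □

The difficulty is that successive states optimize at different prices. Part (ii) limits the harm caused by this inconsistency, and the next proof offsets that harm with the convexity of $F$. Define

$$\Delta(t)=H\left[F(t+h+1)-\gamma F(t+1)+\tfrac18F''(t+1)\right].$$

**Proposition 1.** *Suppose that*

$$p_J\rho_J\ge H^2,\qquad \Delta(0)\le\varepsilon/2,\qquad \Delta(t_j)\le p_j\rho_j+\varepsilon/2\quad(j<J). \tag{2}$$

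*Then PVI terminates, $R^\pi\le\rho_J$, and $V^\pi(s)\le V^\sigma(s)+\varepsilon$ for all states $s$ and competitors $\sigma$.*

*Proof.* Lemma 1(i) gives $p_J\,r(s,a_J(s))\le H$. Thus $r(s,a_J(s))\le\rho_J/H$, and $y_J(s)\le\rho_J$ as long as all levels are at most $J$. No level is raised above $J$, so line 4 terminates.

If $s$ ends at level $j\ge1$, then $y_{j-1}(s)>\rho_{j-1}$ held when it was last raised. This remains true because levels never decrease. The mixture in line 5 therefore exists.

Fix $s$ and put $j=\ell(s)$ and $i=\max\{j-1,0\}$. Expectations below are over one step of $\pi$ from $s$, with successor $s'$. By construction, $\mathbb E[r+\gamma\rho_{\ell(s')}]\le\rho_j$. Iterating this inequality gives $R^\pi(s)\le\rho_{\ell(s)}\le\rho_J$.

For the secondary cost, put $t'=t_{\ell(s')}$. Let $d=D$ if $j\ge1$ and $d=0$ if $j=0$. Line 5 gives

$$\mathbb E[r+\gamma t']\ge t_i+d/H. \tag{3}$$

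Lemma 1 gives $Q_i(s,a_i(s))\le W_i(s)\le W_j(s)$ and $Q_i(s,a_j(s))\le Q_j(s,a_j(s))\le W_j(s)$. Hence

$$\mathbb E[c+p_ir+\gamma W_i(s')]\le W_j(s). \tag{4}$$

Consider the line through $(t_i,F(t_i))$ and $(t_i+1,F(t_i+1))$, whose slope is $p_i$. It lies below $F$ outside $[t_i,t_i+1]$. Inside this interval it exceeds $F$ by at most $F''(t_i+1)/8$, by the error bound for linear interpolation. So for every $x\ge0$,

$$-F(x)\le p_i(t_i+1-x)-F(t_i+1)+\tfrac18F''(t_i+1). \tag{5}$$

Define the potential

$$\Psi(s)=W_{\ell(s)}(s)-F(t_{\ell(s)}+1)+\varepsilon/2.$$

By Lemma 1(ii), $W_{\ell(s')}(s')\le W_i(s')+\max\{0,\ F(t'+1)-F(t')-p_i\}$. Applying (5) at $x=t'+1$ and at $x=t'$, we obtain

$$\begin{aligned}\Psi(s')&\le W_i(s')+\varepsilon/2+\max\{-F(t'+1),\ -F(t')-p_i\}\\&\le W_i(s')+\varepsilon/2+p_i(t_i-t')-F(t_i+1)+\tfrac18F''(t_i+1).\end{aligned}$$

Together with (3) and (4), this gives

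$$\mathbb E[c+\gamma\Psi(s')]\le W_j(s)-\frac{p_i(t_i+d)}H-\gamma F(t_i+1)+\tfrac18F''(t_i+1)+\frac{\gamma\varepsilon}2.$$

Since $t_j\le t_i+h$, subtracting $\Psi(s)$ and using (2) yields

$$\mathbb E[c+\gamma\Psi(s')]-\Psi(s)\le\frac{\Delta(t_i)-p_i(t_i+d)-\varepsilon/2}{H}\le0.$$

This holds at every state, so $V^\pi\le\Psi$. Finally, Lemma 1(iii) gives $\Psi(s)\le V^\sigma(s)-F(t_j)+\varepsilon\le V^\sigma(s)+\varepsilon$. □

*Proof of Theorem 1(a).* The factor $H$ is always achievable. At each state, allow the action distributions with expected one-step regret at most 1. They form a polytope with $O(|A|^2)$ vertices, so minimizing $c$ over them is an ordinary finite MDP. Its optimal stationary policy has $R^\pi\le H$. It matches every competitor, since competitors use only allowed distributions. This also settles the case $H<100\Lambda$.

Now assume $H\ge100\Lambda$, and take

$$F(t)=\varepsilon\,e^{4t^2/H-10},\qquad h=H^{-1/2},\qquad D=3\sqrt H+23\Lambda,\qquad J=\lceil H\sqrt\Lambda/2\rceil.$$

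Then $\rho_J\le\frac12\sqrt{H\Lambda}+4\sqrt H+23\Lambda$, and $p_J\rho_J\ge t_JF'(t_J)\ge2\Lambda H^2$.

To check the other conditions in (2), let $t=t_j$ with $j<J$, so that $t\le\frac12\sqrt{H\Lambda}\le H/20$. Put $z=t+2$. Using $F'(z)=(8z/H)F(z)$ and $F''(z)=(8/H+64z^2/H^2)F(z)$,

$$\Delta(t)\le HhF'(z)+F(z)+\tfrac H8F''(z)=F(z)\left[\frac{8z}{\sqrt H}+2+\frac{8z^2}H\right].$$

If $t\le\sqrt H$, then $z\le1.2\sqrt H$ and $\Delta(t)\le23.12\,e^{-4.24}\varepsilon<\varepsilon/2$.

If $t>\sqrt H$, then

$$\Delta(t)\le F'(z)(z+1.25\sqrt H)\le F'(z)(t+1.5\sqrt H).$$

Put $\omega=2/t+18t/H\le1.1$. We have

$$F'(z)/F'(t)=(1+2/t)\,e^{16(t+1)/H}\le e^\omega\le1+2\omega.$$

Since $F'(t)\le p_j$ and $\omega t\le2+4.5\Lambda$, it follows that

$$\Delta(t)\le p_j(t+1.5\sqrt H+5\omega t)\le p_j(t+D)=p_j\rho_j.$$

Proposition 1 now applies.

For the running time, let $m$ be the number of nonzero transition probabilities. Computing $V_1^*$ means solving one MDP. Each update in line 2 costs $O(mJ)$, using the recursion in the proof of Lemma 1. Line 4 costs $O(mJ)$ in total, since raising a state only requires inspecting the transitions into and out of it. Given $V_1^*$, the total is $O(mH^2\Lambda^{3/2})$. □

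The lower-order constants above are generous. For moderate horizons, one can check (2) directly with an exponential $F$, for which $\Delta(t_j)/p_j$ is constant. Table 1 gives two examples.

Table 1: Schedules satisfying (2) for $\varepsilon=0.1$.

| $\gamma$ | $F(t)$ | $h$ | $D$ | $t_J$ | Factor $\rho_J$ of PVI | Factor $H$ of LVI |
|---|---|---|---|---|---|---|
| 0.99 | $0.001\,e^{t}$ | 0.01 | 23 | 13 | 36 | 100 |
| 0.999 | $0.002\,e^{t/3}$ | 0.001 | 54 | 50 | 104 | 1000 |

## A Matching Lower Bound

Let $\alpha$ be achievable, and take $\delta=\alpha$. Adding a constant to all secondary costs does not affect (1), so we may use costs in $[-1/2,1/2]$.

We first collect all the instances we need into one system $\mathcal U$. Start with an absorbing state $\bot$ with zero costs. An *edge* is a triple $(r,c,s)$ with $r\in\{0,1\}$, $c\in[-1/2,1/2]$ and $s$ a state already constructed. For every pair of edges of which at least one has $r=0$, add a state whose two actions follow these edges, with $C_1=r$ and $C_2=c$. Let $\mathcal U$ contain all states obtained in finitely many rounds.

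Each state has finitely many descendants, and the only cycle is at $\bot$. We have $V_1^*=0$, so $r$ is the regret. Consider a path $P$ to $\bot$ with at most one edge of regret 1. It is followed by a deterministic stationary competitor, which takes zero-regret actions off the path. Write $c(P)$ for the discounted secondary cost of $P$.

There is a stationary policy $\pi$ on $\mathcal U$ such that, for every $s$,

$$R^\pi(s)\le\alpha\quad\text{and}\quad V^\pi(s)\le c(P)+\varepsilon\ \text{ for every such path }P\text{ from }s. \tag{6}$$

Indeed, the stationary policies form the compact space $[0,1]^{\mathcal U}$, and condition (6) at one state defines a closed subset. Any finitely many of these subsets intersect, because the states involved and their descendants form a finite MOMDP. Hence all of them intersect. We fix such a $\pi$.

For $b\in\{0,1\}$, a *$b$-pair* $(s,P)$ is a state together with a path from it to $\bot$ that has at most $b$ edges of regret 1 and satisfies $c(P)\in[0,1/2]$. Its *score* at price $\mu\ge0$ is

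$$\mu R^\pi(s)+V^\pi(s)-c(P).$$

Let $G_b(\mu)$ be the supremum of the scores of $b$-pairs. Each $G_b$ is convex. The empty path at $\bot$ has score 0, so (6) gives

$$0\le G_0(\mu)\le G_1(\mu)\le\mu\alpha+\varepsilon. \tag{7}$$

Call $\mu$ *small* if $0<\mu\le1/2$ and $\mu\alpha+\varepsilon\le1/2$. The next lemma uses states whose two actions are equally good at price $\mu$, so that its conclusions hold however $\pi$ randomizes.

**Lemma 2.** *For every small $\mu$ and every $\beta>1$,*

$$G_1(\mu)\ge\mu+\gamma G_0(\mu), \tag{8}$$

$$G_0(\beta\mu)+\beta G_1(\mu/\beta)\ge\gamma\,[G_0(\mu)+\beta G_1(\mu)]. \tag{9}$$

*Proof.* Take a 0-pair $(s,P)$ with score $g$ at price $\mu$. Consider the state with edges

$$(1,\,-\gamma c(P),\,s)\qquad\text{and}\qquad(0,\,\mu-\gamma c(P),\,s).$$

Under either action, $\mu R^\pi+V^\pi$ at this state equals $\mu+\gamma g$. The first edge followed by $P$ has secondary cost 0, so it gives a 1-pair with score $\mu+\gamma g$. This proves (8).

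For (9), take a $b$-pair $(s_b,P_b)$ with score $g_b\ge0$ at price $\mu$, for $b=0,1$. By (7), $g_b\le1/2$. Consider the state $s$ with edges

$$e_b=\big(0,\ \gamma(g_{1-b}-c(P_b)),\ s_b\big),\qquad b=0,1.$$

Their costs lie in $[-1/2,1/2]$. Under either action, $\mu R^\pi(s)+V^\pi(s)=\gamma(g_0+g_1)$. The path $e_bP_b$ has cost $\gamma g_{1-b}\in[0,1/2]$. It therefore gives a $b$-pair with score $\gamma g_b$ at price $\mu$.

As functions of the price, both scores have the same slope $R^\pi(s)$. Hence

$$G_0(\beta\mu)\ge\gamma g_0+(\beta-1)\mu R^\pi(s),$$

$$G_1(\mu/\beta)\ge\gamma g_1-(1-1/\beta)\mu R^\pi(s).$$

Adding $\beta$ times the second inequality to the first cancels $R^\pi(s)$. Taking suprema proves (9). □

Let $u(\mu)=G_0(\mu)/\mu$. We now show that a slight increase in the price forces a substantial increase in $u$.

**Lemma 3.** *Let $\mu\ge5H^2\varepsilon$ be small, let $K>1$ satisfy $2K+1\le H$, and put $\beta=K/(K-1)$. Then*

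$$u(\beta\mu)\ge\Big(1-\frac{2K+3}H\Big)\big(1+u(\mu)\big).$$

*Proof.* Put $N=\lceil H^2\rceil$, and sum (9) over the small prices $\mu\beta^{-j}$ for $j=0,\dots,N-1$. Write $\gamma=1-1/H$ and cancel the terms common to both sides. Using $0\le G_0\le G_1$ and dividing by $\beta$, we get

$$\frac{G_0(\beta\mu)}\beta\ge G_1(\mu)-G_1(\mu\beta^{-N})-\frac2H\sum_{j=0}^{N-1}G_1(\mu\beta^{-j}).$$

Convexity and $G_1(0)\le\varepsilon$ give $G_1(\mu\beta^{-j})\le\beta^{-j}G_1(\mu)+\varepsilon$. We also have $\sum_j\beta^{-j}\le K$, $\ \beta^{-N}\le e^{-N/K}\le1/H$, and $1+2N/H\le5H$. Therefore

$$\frac{G_0(\beta\mu)}\beta\ge\Big(1-\frac{2K+1}H\Big)G_1(\mu)-5H\varepsilon.$$

Dividing by $\mu$ and applying (8),

$$u(\beta\mu)\ge\Big(1-\frac{2K+1}H\Big)\big(1+\gamma u(\mu)\big)-\frac1H.$$

The claim follows from $1+\gamma u\ge(1-1/H)(1+u)$ and $u\ge0$. □

*Proof of Theorem 1(b).* Put $M=2\alpha+3$. Suppose, for a contradiction, that $M^2<(H-5M)\lambda$. In particular, $H>5M$.

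Start from $\mu_0=5H^2\varepsilon=e^{-\lambda}/H$. For integers $0\le n\le2\alpha+1$, define $K_n$ by

$$2K_n+3=\frac{H}{n+2},$$

and set $\mu_{n+1}=\mu_nK_n/(K_n-1)$. Since $n+2\le M$, we have $K_n>1$ and

$$\ln\frac{\mu_{n+1}}{\mu_n}\le\frac1{K_n-1}\le\frac{2(n+2)}{H-5M}.$$

For every $n\le2\alpha+1$, summing gives

$$\ln\frac{\mu_n}{\mu_0}\le\frac{n(n+3)}{H-5M}\le\frac{M^2}{H-5M}<\lambda.$$

Thus $\mu_n<1/H$. These prices are small, because $\alpha<H/10$ and $\varepsilon<1/(5H^3)$. Lemma 3 now yields

$$u(\mu_{n+1})\ge\frac{n+1}{n+2}\big(1+u(\mu_n)\big).$$

By induction, $u(\mu_n)\ge n/2$ for all $n\le\lfloor2\alpha\rfloor+2$. At the last of these indices, $u(\mu_n)>\alpha+1/2$. But (7) gives $u(\mu_n)\le\alpha+\varepsilon/\mu_0<\alpha+1/2$, a contradiction.

So $M^2+5M\lambda\ge H\lambda$. Completing the square gives $M\ge\sqrt{H\lambda}-5\lambda/2$, which is the stated bound. □

The instances obtained by compactness are finite but may be very large. The theorem does not rule out better factors that depend on $|S|$.

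## Comparison with LVI

With two objectives, LVI keeps the actions whose one-step primary loss is at most $\delta/H$. A deterministic policy with uniform slack $\delta/H$ uses only such actions. LVI therefore achieves the factor $H$ against deterministic competitors, with no error. For deterministic stationary policies and small errors, this cannot be improved.

**Proposition 2.** *If $\varepsilon<1-\gamma$ and $\pi$ is required to be deterministic and stationary, no factor $\alpha<H$ is achievable.*

*Proof.* Take $\delta=\alpha$ and a chain $s_0,\dots,s_N=\bot$. At each $s_i$ with $i<N$, action *go* has costs $(C_1,C_2)=(1,0)$ and leads to $s_{i+1}$. Action *stop* has costs $(0,1)$ and leads to $\bot$.

The policy that goes only at $s_i$ is a competitor, and its secondary cost from $s_i$ is at most $\gamma$. Since $1>\gamma+\varepsilon$, a deterministic stationary $\pi$ satisfying (1) must go at every $s_i$. Then $R^\pi(s_0)=(1-\gamma^N)H$, which exceeds $\alpha$ for large $N$. □

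LVI's conservatism is thus forced by determinism. Mixing two actions per state is enough to reach the square-root bound.

LVI also matches policies that deviate slightly at every step, and PVI can retain this property at the cost of a factor of two. Define $r$ using slack $\delta/2$, and run PVI with $\max\{r-\alpha/H,0\}$ in place of $r$. Proposition 1 still applies, since it uses only that regrets are nonnegative and vanish for some action at each state. The true regret is at most $2\alpha$, so the output has uniform slack $\delta$. Up to $\varepsilon$, it matches every policy with uniform slack $\delta/(2\alpha)$, as well as the output of LVI with local slack $\delta/(2H)$.

## Connections with Constrained MDPs

For more objectives, we obtain a related guarantee by enlarging the linear program for constrained MDPs (Altman 1999) on which CM-Map relies. Let $C_k$ take values in $[0,1]$. For each $i<k$, suppose we are given a reference function $U_i:S\to\mathbb R$ and a width $\eta_i>0$. A policy $\sigma$ *conforms* if

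$$U_i(s)\le V_i^\sigma(\tau)\le U_i(s)+\eta_i$$

for all $i<k$, all $s$, and all histories $\tau$ ending in $s$. The lower inequality is automatic in the lexicographic case, where $U_i(s)$ is the best value permitted by the higher priorities. We treat the $U_i$ as input.

**Theorem 2.** *Fix a state $s_0$, and suppose that a conforming policy exists. One linear program of size polynomial in $|S|$, $|A|$ and $k$ yields a stationary randomized policy $\pi$ with*

$$V_i^\pi(s)\le U_i(s)+\eta_i\left(1+\sqrt{\tfrac H2\ln(|S|H/\varepsilon)}\right)\quad\text{for all }s\text{ and }i<k,$$

*and with $V_k^\pi(s_0)\le V_k^\sigma(s_0)+2\varepsilon$ for every conforming $\sigma$.*

*Proof.* Define

$$r_i(s,a)=\Big(C_i(s,a)+\gamma\sum_{s'}T(s'|s,a)U_i(s')-U_i(s)\Big)\Big/\eta_i.$$

Its value function is $R_i^\sigma=(V_i^\sigma-U_i)/\eta_i$. Let $w$ be the initial distribution that picks a uniform state with probability $\varepsilon/H$, and $s_0$ otherwise.

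Use variables $x(s,a)\ge0$, and put $x(s)=\sum_ax(s,a)$ and $\phi(s,s')=\gamma\sum_ax(s,a)T(s'|s,a)$. Add a source $o$ with $\phi(o,s)=w(s)$. For each edge $e\in(S\cup\{o\})\times S$, use further variables $z_i(e)$ with $0\le z_i(e)\le\phi(e)$. Minimize $\sum_{s,a} x(s,a)C_k(s,a)$ subject to

$$x(s)=\sum_{e\text{ into }s}\phi(e),\qquad \sum_ax(s,a)r_i(s,a)=\sum_{e\text{ into }s}z_i(e)-\sum_{e\text{ out of }s}z_i(e).$$

Every conforming $\sigma$ gives a feasible point. Take $x$ to be its discounted occupancy measure from $w$. Take $z_i(e)$ to be the discounted flow on $e$, with each traversal weighted by the value $R_i^\sigma\in[0,1]$ of the resulting history. The last constraint is then the Bellman equation summed over histories.

For an optimal $x$, the policy $\pi(a|s)=x(s,a)/x(s)$ has occupancy measure $x$ from $w$ (Altman 1999). So its expected cost $C_k$ from $w$ is at most that of $\sigma$. As values lie in $[0,H]$ and $\varepsilon/H\le1/2$, the claim at $s_0$ follows.

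Now fix a state $v$. Let $\nu$ be $w(v)$ times the state occupancy of $\pi$ from $v$, and put $f=\nu/x$. For an edge $e=(s,s')$, put $f^+(e)=f(s')$. Put $f^-(e)=f(s)$ if $s\in S$, and $f^-(e)=\mathbf 1[s'=v]$ if $s=o$. Let $\phi^\pm=\phi f^\pm$.

Both $\phi^+$ and $\phi^-$ sum to $\nu(s)$ over the edges into $s$, so both have total mass $Hw(v)$. Multiplying the last constraint by $f(s)$ and summing over $s$ gives

$$\begin{aligned}w(v)R_i^\pi(v)&=z_i(o,v)+\sum_ez_i(e)\big(f^+(e)-f^-(e)\big)\\&\le w(v)+\sum_e\max\{\phi^+(e)-\phi^-(e),0\}.\end{aligned}$$

The measure $\phi^-$ sums to $\gamma\nu(s)$ over the edges out of $s\in S$. Hence

$$\sum_e\phi^-(e)\ln\frac{\phi^-(e)}{\phi^+(e)}=(1-\gamma)\sum_s\nu(s)\ln\frac{x(s)}{\nu(s)}\le w(v)\ln\frac1{w(v)},$$

by Jensen's inequality and $\sum_sx(s)=H$. Pinsker's inequality, applied to the normalized measures, now gives

$$\sum_e\max\{\phi^+(e)-\phi^-(e),0\}\le Hw(v)\sqrt{\frac{\ln(1/w(v))}{2H}}.$$

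The theorem follows from $w(v)\ge\varepsilon/(|S|H)$. □

This factor is independent of $k$. Unlike the factor in Theorem 1, it depends on $|S|$, and we do not claim that it is tight.

## Conclusion

We have determined how much slack a stationary policy must give up in order to protect a primary objective at every state while competing on a bounded secondary objective at every state. Among guarantees independent of the number of states, and for small errors, LVI's factor $H$ is optimal for deterministic policies. With randomization, the optimal factor is $(\frac12+o(1))\sqrt{H\ln(1/\varepsilon)}$ when $\ln H\ll\ln(1/\varepsilon)\ll H$, and an extension of value iteration attains it.

Our results are theoretical, and PVI has yet to be evaluated empirically. It remains open whether a polylogarithmic dependence on $|S|$ allows a much weaker dependence on $H$, and whether the algorithm of Theorem 1 extends efficiently to many priority levels.
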